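# The Optimal Noise in Noise-Contrastive Learning Can Be a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-Contrastive Estimation (NCE) fits a parametric model by classifying data against noise. The noise is usually optimized through the asymptotic variance, which holds the noise distribution and proportion fixed as the sample budget grows. We optimize the actual mean-squared error, and the answer changes. With one noise sample in total, the unmodified NCE estimator attains the Cramér–Rao bound in all three models studied by Chehab, Gramfort and Hyvärinen (2022). It also does so for a high-dimensional Gaussian mean, where every fixed design loses a factor of at least $4-o(1)$. The noise concentrates where the Fisher score vanishes, which is where the previously derived optimal noise has zero density. For a broad class of exponential families, we prove that the bound is attainable if and only if the score can vanish. Finally, when one noise must serve a whole range of parameters, we determine the order of the best error for every number of noise samples up to the data size. It is not monotone in that number.

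## 1 Introduction

Noise-Contrastive Estimation (Gutmann and Hyvärinen, 2012) turns density estimation into a binary classification task. Its user chooses a *design*, meaning a noise distribution and a division of the sample budget between data and noise. The customary design uses the data distribution as noise and splits the budget evenly. Its error is four times that of maximum likelihood with the same budget.

Chehab et al. (2022) showed that this design is not optimal. When noise is abundant, the best noise density is the data density multiplied by a norm of the Fisher score. When noise is scarce, they conjectured that it collapses onto Dirac masses, placed, for a scalar parameter, where density times squared score is largest. They also observed that the optimum of their criterion is independent of the budget. Their follow-up (Chehab et al., 2023) found that the gains can be modest.

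How much can be gained in the end? Their criterion first lets the budget grow and then optimizes the design. We take these steps in the opposite order, keeping the same estimator and the same i.i.d. sampling. We establish three claims:

1. A single noise sample can close the entire gap to the Cramér–Rao bound, in models where no fixed design can.
2. In bounded, non-atomic exponential families of dimension at least two, the gap can be closed exactly when zero lies in the support of the score.
3. When the noise cannot be tuned to the parameter, drawing more noise samples can make the best achievable error polynomially worse.

Section 2 recalls NCE and bounds what fixed designs achieve. Section 3 gives the construction, the converse and the exact rates. Section 4 discusses limitations, and Section 5 concludes. All proofs are in the Supplementary Material.

**Notation.** There are $T_d$ data samples and $T_n\ge1$ noise samples, with budget $T=T_d+T_n$ and ratio $\nu=T_n/T_d$. The noise density is $p_n$, and the parameter has dimension $d$. The score is $g_\theta=\nabla\log p_\theta$. At $\theta=0$ we write it $g$, and its covariance is the Fisher information $I_F$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the model.

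## 2 Background

### 2.1 Definition of NCE

Given independent samples $x_i\sim p_\theta$ and $y_j\sim p_n$, the NCE estimator $\hat\theta$ is any measurable global minimizer over $\Theta$ of

$$
L(\theta)=\sum_{i=1}^{T_d}\log\Big(1+\frac{\nu p_n(x_i)}{p_\theta(x_i)}\Big)+\sum_{j=1}^{T_n}\log\Big(1+\frac{p_\theta(y_j)}{\nu p_n(y_j)}\Big).\tag{1}
$$

Its actual error is $\mathrm{MSE}_\theta=\mathbb E_\theta|\hat\theta-\theta|^2$. We work with possibly curved exponential families,

$$
p_\theta(x)=p_0(x)\exp\big(\eta(\theta)\cdot t(x)-K(\theta)\big),\qquad \mathbb E_0t=0,\tag{2}
$$

where $\theta=0$ is a reference value to which the noise may be tuned. We assume:

- $\Theta$ is compact, with $0$ in its interior.
- $p_0$ is positive on the sample space and has no atoms.
- $t$ has nonsingular covariance, and $\mathbb E_0e^{\gamma|t|}<\infty$ for some $\gamma>0$.
- $\eta$ and $K$ are continuous, and $\eta$ vanishes only at $0$. Near $0$, $\eta$ is smooth with a derivative of rank $d$.

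We call the family *bounded* if $t$ is bounded, $\eta(\theta)=\theta$ and $\Theta=\{|\theta|\le2\}$. In that case $g=t$.

As in Chehab et al. (2022), NCE uses the normalized model unless we say otherwise. *Unnormalized NCE* replaces $K(\theta)$ by a free parameter $c\in\mathbb R$.

### 2.2 Asymptotic analysis

For a fixed design and true parameter $0$, the asymptotic MSE is $V/T$, where (Gutmann and Hyvärinen, 2012)

$$
V(\nu,p_n)=(1+\nu)\operatorname{tr}\Sigma,\qquad \Sigma=I^{-1}-(1+1/\nu)\,I^{-1}mm^\top I^{-1}.\tag{3}
$$

Here $m=\mathbb E_0[ag]$, $I=\mathbb E_0[agg^\top]$ and $a=\nu p_n/(p_0+\nu p_n)$. The following bounds limit what any optimization of (3) can deliver.

**Proposition 1.**

*(i) If $d=1$ and $0$ is interior to the support of $g$, then $\inf_{\nu,p_n}V>I_F^{-1}$.*

*(ii) For the mean of a standard Gaussian in $\mathbb R^d$, where $\operatorname{tr}I_F^{-1}=d$, every design has*
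$$V\ge 4d\,\Big(\frac{d-1}{d+\sqrt{d/2}}\Big)^2 .$$

*(iii) In a bounded family with $d\ge2$, every design has $V/T\gtrsim1/T_n$.*

A design that varies with $T$ could look good merely by pulling the estimator towards $0$. To exclude this, we judge a sequence of designs by its local minimax risk,

$$
\mathcal R=\lim_{R\to\infty}\liminf_{T\to\infty}\ \sup_{|\theta|\le R/\sqrt T}T\,\mathrm{MSE}_\theta .
$$

The van Trees inequality (Gill and Levit, 1995), applied with a smooth prior $\pi$ on a ball of radius $\delta$, gives for every estimator

$$
\sup_{|\theta|\le\delta}\mathrm{MSE}_\theta\ \ge\ \operatorname{tr}\Big(T_d\int\mathrm{Cov}_\theta(g_\theta)\,d\pi+C\delta^{-2}\,\mathrm{Id}\Big)^{-1}.\tag{4}
$$

Hence $\mathcal R\ge\operatorname{tr}I_F^{-1}$, the Cramér–Rao bound with the whole budget spent on data.

### 2.3 Previous work

Pihlaja et al. (2010) and Chehab et al. (2022, 2023) optimize the noise through asymptotic variances such as (3). Riou-Durand and Chopin (2018) develop the asymptotics of NCE as the number of noise samples grows. Uehara et al. (2018) recover the variance of maximum likelihood by refitting the noise density to the noise sample. This changes the estimator, and their analysis takes $T_n$ proportional to $T_d$.

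Three earlier ideas are close to our construction. Owen (2007) showed that infinitely imbalanced logistic regression depends on the rare class only through its mean. Shah et al. (2021) estimate exponential families by minimizing an average of exponentials of centred statistics, and Ryu et al. (2025) derive that objective from a modified NCE loss. It reappears below as the function $Q$, and we claim no novelty for it. Finally, a point where the sufficient statistic equals its mean is the "Asimov data set" of Cowan et al. (2011).

To our knowledge, it was not known that the original loss (1) can be efficient with a bounded number of noise samples. Nor do we know of earlier lower bounds, beyond (4), on its actual error that hold for every noise distribution.

## 3 Optimizing noise for a given budget

### 3.1 Three Gaussian models

Each model of Chehab et al. (2022) has a point $\xi$ with $t(\xi)=0$. Here $\theta_0$ denotes the reference value before recentring.

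| Parameter | $t(x)$ | $\xi$ |
|---|---|---|
| (a) mean | $x-\theta_0$ | $\theta_0$ |
| (b) variance | $x^2-\theta_0$ | $\sqrt{\theta_0}$ |
| (c) correlation | $(x_1^2+x_2^2-2,\ x_1x_2-\theta_0)$ | $\xi_1\pm\xi_2=\sqrt{2\pm2\theta_0}$ |

Our noise is a narrow spike at such a point, on top of a faint copy of $p_0$. Suppose that $0$ is in the support of $t$. For small enough $\varepsilon\le T_d^{-2}$, there is a set $A\subset\{|t|\le T_d^{-2}\}$ with $P_0(A)=\varepsilon(1-\varepsilon)/(T_d-\varepsilon^2)$. Define

$$
T_n=1,\qquad p_n(x)=p_0(x)\times\begin{cases}T_d/\varepsilon,&x\in A,\\ \varepsilon,&x\notin A.\end{cases}\tag{5}
$$

This density is positive everywhere and integrates to one.

With high probability the noise sample falls in $A$ and no data sample does. In model (a) with $\theta_0=0$, the loss is then

$$
\frac{L(\theta)}\varepsilon\approx\frac1{T_d}\sum_ie^{\theta^2/2-\theta x_i}+e^{-\theta^2/2}\approx2-\theta\bar x+\frac{\theta^2}2,
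$$

whose minimizer is the sample mean. The faint component sets the weights of the data, although it is almost never sampled. The spike supplies the balancing term with almost no randomness.

### 3.2 Theory

The calculation above extends to every family in which $t$ can vanish.

**Theorem 1.** *Suppose that $0$ is in the support of $t$, and use design (5). For every sequence of true parameters $\theta=o(T^{-1/6})$,*

$$
\sqrt T(\hat\theta-\theta)\Rightarrow\mathcal N(0,I_F^{-1}),\qquad T\,\mathrm{MSE}_\theta\to\operatorname{tr}I_F^{-1}.
$$

*In particular $\mathcal R=\operatorname{tr}I_F^{-1}$. For unnormalized NCE, the same holds for every sequence $\theta\to0$.*

The theorem covers models (a)–(c), where fixed designs stay away from the bound by Proposition 1(i). It also covers the Gaussian mean in any dimension, where they lose the factor in Proposition 1(ii). The reference value need only be accurate to $o(T^{-1/6})$, which is much coarser than the final error.

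There is no conflict with (3), which keeps the design fixed. In model (a) with a symmetric $A$, that formula assigns design (5) an MSE of order $1/\varepsilon\ge T_d^2$. The prediction is dominated by noise draws outside $A$, which have probability at most $\varepsilon$.

The condition on $t$ cannot be dropped.

**Theorem 2.** *Consider a bounded family with $d\ge2$ in which the law of $t$ has no atoms. The infimum of $\mathcal R$ over all sequences of designs equals $\operatorname{tr}I_F^{-1}$ if and only if $0$ is in the support of the score. If it is not, every sequence with $T_n/T\to0$ has $\mathcal R=\infty$.*

For example, the von Mises score lies on a circle that avoids the origin. There, no choice of noise and proportion makes NCE efficient.

Grouping observations removes this obstruction. Seymour and Zaslavsky (1984) proved that the mean of a continuous integrable vector-valued function, under a fully supported probability measure on a path-connected space, equals its unweighted average over some finite set. If that set has $\ell$ points, Theorem 1 applies to the product model $p_\theta^{\otimes\ell}$, whose Fisher information is $\ell I_F$. This proves the following.

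**Corollary 1.** *For every family (2) on a Euclidean space with $t$ continuous, there is a fixed $\ell$ such that NCE on blocks of $\ell$ observations attains the Cramér–Rao bound with a single noise block.*

### 3.3 Optimizing the number of noise samples

The conjectures of Chehab et al. (2022) concern formula (3) as $\nu\to0$, and were offered as guidance for the case of few noise samples. We answer the underlying question for the actual error, with no tuning of the noise to the parameter.

**Theorem 3.** *Consider a bounded family with $t(x)=x$ on a bounded open convex set $\mathcal X\subset\mathbb R^d$, where $d\ge2$ and $p_0\asymp1$. For all $1\le T_n\le T_d$,*

$$
\inf_{p_n}\ \sup_{|\theta|\le1}\mathrm{MSE}_\theta\ \asymp\ \min\Bigg\{\frac1{T_n},\ \bigg(\frac{T_n^{\,d}}{T_d^{\,2}}\bigg)^{\frac1{3d+2}}\Bigg\}.\tag{6}
$$

*Unnormalized NCE with design (5) has $\sup_{|\theta|\le1}\mathrm{MSE}_\theta\lesssim1/T_d$.*

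The first term in (6) is the best that the asymptotic variance predicts, by Proposition 1(iii). The actual optimum has smaller order exactly when $T_n\ll T_d^{1/(2d+1)}$, and in that range it *increases* with $T_n$. For $d=2$:

| $T_n$ | $1$ | $T_d^{1/5}$ | $T_d^{1/4}$ | $T_d$ |
|---|---|---|---|---|
| best MSE | $T_d^{-1/4}$ | $T_d^{-1/5}$ | $T_d^{-1/4}$ | $T_d^{-1}$ |

The second term is achieved by a spike together with a faint component of the same mean. The spike identifies one direction of the parameter, and the faint component identifies the others. Each additional draw risks sampling the faint component, which must therefore be made fainter.

Fitting the normalizing constant is here polynomially better than knowing it. Henmi and Eguchi (2004) describe a related paradox at the level of constants.

## 4 Discussion

Our results mark the limits of noise optimization, and design (5) is not meant as a practical recipe. Its loss has scale $\varepsilon$, and locating $A$ requires the mean of the sufficient statistic under $p_0$. In practice one would minimize the limiting objective directly.

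Theorems 2 and 3 assume bounded statistics and $d\ge2$, and their lower bounds concern normalized NCE. We do not track how their constants depend on the dimension. We also neither prove nor refute the conjectures of Chehab et al. (2022) as statements about (3). What Theorem 3 shows is that (3) misses the order of the best error when noise samples are very few.

## 5 Conclusion

The best NCE design depends on the budget. If the centred sufficient statistic can vanish, one noise sample placed there makes NCE efficient. If it cannot, then in the families of Theorem 2 no noise does so, and root-$T$ accuracy needs a positive noise proportion. Without tuning, the optimal error follows the non-monotone law (6).

## References

- Chehab, O., Gramfort, A., Hyvärinen, A. (2022). The optimal noise in noise-contrastive learning is not what you think. *UAI*.
- Chehab, O., Gramfort, A., Hyvärinen, A. (2023). Optimizing the noise in self-supervised learning: from importance sampling to noise-contrastive estimation. arXiv:2301.09696.
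- Cowan, G., Cranmer, K., Gross, E., Vitells, O. (2011). Asymptotic formulae for likelihood-based tests of new physics. *Eur. Phys. J. C* 71.
- Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Gutmann, M., Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- Henmi, M., Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* 91.
- Owen, A. (2007). Infinitely imbalanced logistic regression. *JMLR* 8.
- Pihlaja, M., Gutmann, M., Hyvärinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI*.
- Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* 21.
- Riou-Durand, L., Chopin, N. (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.
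- Ryu, J., Shah, A., Wornell, G. (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*.
- Seymour, P., Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52.
- Shah, A., Shah, D., Wornell, G. (2021). A computationally efficient method for learning exponential family distributions. *NeurIPS*.
- Uehara, M., Matsuda, T., Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.

---

# Supplementary Material

We abbreviate $N=T_d$, $k=T_n$ and $q=p_n$. Let $a_\theta=\nu q/(p_\theta+\nu q)$ and $b_\theta=1-a_\theta$, with $a=a_0$ and $b=b_0$. Two identities are used throughout:

$$
Np_\theta a_\theta=kq\,b_\theta,\qquad \frac{b_\theta}{b_{\theta'}}-1=a_\theta\Big(\frac{p_\theta}{p_{\theta'}}-1\Big).\tag{7}
$$

## A Fixed Designs: Proof of Proposition 1

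By (7), $I\Sigma I=\mathrm{Cov}_0(ag)+\nu\,\mathrm{Cov}_q(bg)$, so $\Sigma\succeq0$.

**Parts (ii) and (iii).** Take orthonormal vectors $e_1,\dots,e_{d-1}$ orthogonal to $I^{-1}m$. Then

$$
\operatorname{tr}\Sigma\ge\sum_le_l^\top I^{-1}e_l\ge\sum_l\frac1{e_l^\top Ie_l}\ge\frac{(d-1)^2}{\operatorname{tr}I}.
$$

Jensen's inequality gives $\mathbb E_0a\le\alpha:=\nu/(1+\nu)$. For a bounded score, $\operatorname{tr}I\lesssim\nu$, so $V/T=\operatorname{tr}\Sigma/N\gtrsim1/k$. For the Gaussian mean,

$$
\operatorname{tr}I=d\,\mathbb E_0a+\mathbb E_0\big[(a-\tfrac12)(|x|^2-d)\big]\le d\alpha+\sqrt{d/2}.
$$

Part (ii) follows from $1+\nu=1/(1-\alpha)$ and $4d(1-\alpha)(d\alpha+\sqrt{d/2})\le(d+\sqrt{d/2})^2$.

**Part (i).** Put $f=ag/I$ and $\omega=2\min(\mathbb E_0f_+,\mathbb E_0f_-)$. The function $p_0ag-mq$ integrates to zero, and $mq$ has constant sign. Therefore

$$
\nu\,\mathrm{Var}_q(bg)\ge\frac1\nu\Big(\int|p_0ag-mq|\Big)^2\ge\frac{I^2\omega^2}\nu .
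$$

It follows that $V\ge(1+\nu)(\mathrm{Var}_0f+\omega^2/\nu)\ge(\sqrt{\mathrm{Var}_0f}+\omega)^2$. Since $\mathbb E_0fg=1$, we also have $\mathrm{Var}_0f=1/I_F+\mathrm{Var}_0(f-g/I_F)$.

Suppose that $V\to1/I_F$ along a sequence of designs. Then $\omega\to0$ and $f-\mathbb E_0f\to g/I_F$ in $L^2$. Because $fg\ge0$ and $g$ takes arbitrarily small values of both signs, $\mathbb E_0f\to0$. Hence $\omega\to\mathbb E_0|g|/I_F>0$, a contradiction. ∎

## B A Single Noise Sample: Proof of Theorem 1

We reduce the loss to an explicit objective, localize its minimizer, and linearize.

**Reducing the loss.** Outside an event of probability $O(\varepsilon)=O(N^{-2})$, the noise sample $y$ lies in $A$ and no $x_i$ does. Write $t_i=t(x_i)$ and

$$
Q(\theta)=\frac1N\sum_ie^{-\eta(\theta)\cdot t_i},\qquad G=e^cQ(\theta)+e^{-c+\eta(\theta)\cdot t(y)},
$$

where $c=K(\theta)$ in the normalized case. The loss is a sum of terms $\log(1+z)$ whose arguments $z\ge0$ add up to $\varepsilon G$. Thus

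$$\log(1+\varepsilon G)\le L\le\varepsilon G.$$

Since $\inf G\le2$, a minimizer of $L$ minimizes $G$ up to $O(\varepsilon)$. Deleting $\eta\cdot t(y)$ changes $G$ by a factor $1+O(N^{-2})$, and $\min_c(e^cQ+e^{-c})=2\sqrt Q$. Therefore

$$
\Phi(\hat\theta)\le\min_\Theta\Phi+O(N^{-2}),\qquad
\Phi=\begin{cases}e^KQ+e^{-K}-1&\text{(normalized)},\\ Q&\text{(unnormalized)}.\end{cases}\tag{8}
$$

In both cases $\Phi(0)=1$ and $\Phi\ge2\sqrt Q-1$. Since $K(0)=0$ and $\nabla K(0)=0$, we also have $\nabla^2\Phi(0)=\nabla^2Q(0)$, whose mean under $p_0$ is $I_F$.

**Localizing.** We use finitely many sample averages whose summands have bounded fourth moments as $\theta\to0$. Each lies within any fixed tolerance of its mean under $p_0$, except with probability $O(N^{-2})$.

Fix a small $\delta>0$. Near $0$, the third derivatives of $\Phi$ are bounded by a constant times the average of $e^{\gamma'|t_i|}$, for a small $\gamma'>0$. So there is a fixed open ball $\mathcal B$ around $0$ on which $\|\nabla^2\Phi-I_F\|\le\delta$.

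Choose $R$ so that $\mathbb E_0[tt^\top1_{|t|\le R}]$ is positive definite. Since $\eta$ is bounded, there is $c_1>0$ with

$$
Q\ge1-\eta\cdot\bar t+\frac{c_1}N\sum_i(\eta\cdot t_i)^21_{|t_i|\le R}.
$$

On $\Theta\setminus\mathcal B$, $|\eta|$ is bounded away from zero. There $Q$, and hence $\Phi$, exceeds $1$ by a constant. Both $\hat\theta$ and the exact minimizer $\tilde\theta$ of $\Phi$ therefore lie in $\mathcal B$.

**Linearizing.** Strong convexity and (8) give $|\hat\theta-\tilde\theta|\lesssim1/N$. Also $\tilde\theta-\theta=-H^{-1}\nabla\Phi(\theta)$ for a matrix with $\|H-I_F\|\le\delta$. In the normalized case,

$$
\nabla\Phi(\theta)=\frac1N\sum_i\big(\nabla K-D\eta^\top t_i\big)\frac{p_0(x_i)}{p_\theta(x_i)}-e^{-K}\nabla K .
$$

Its mean under $p_\theta$ is $(1-e^{-K})\nabla K=O(|\theta|^3)=o(N^{-1/2})$. In the unnormalized case the mean is $-e^{-K}D\eta^\top\mathbb E_0t=0$.

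In both cases the summands have bounded fourth moments and covariance tending to $I_F$. So $\sqrt N\nabla\Phi(\theta)\Rightarrow\mathcal N(0,I_F)$, with bounded fourth moments. The exceptional events have probability $O(N^{-2})$ and $\Theta$ is bounded, so

$$
\limsup N\,\mathbb E_\theta\big|\hat\theta-\theta+I_F^{-1}\nabla\Phi(\theta)\big|^2\lesssim\delta^2.
$$

Letting $\delta\to0$ completes the proof. ∎

## C Lower Bounds for Arbitrary Noise: Two Lemmas

For an arbitrary noise, the weights in the NCE gradient need not concentrate. We handle this by exponential tilting, which preserves independence. For vectors, $\mathrm{Var}$ denotes the trace of the covariance.

**Lemma 1.** *Let $(Z_i,\lambda_i)$ be finitely many independent bounded pairs with $\lambda_i\ge0$, and let primes denote independent copies. Put $\Lambda=\sum\lambda_i$. If $|\sum Z_i|\le\Lambda D$ for a random variable $D$, then for every $s>0$,*

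$$
\mathbb E e^{-\Lambda/s}\ \sum_i\mathbb E\frac{|Z_i-Z_i'|^2}{(s+\lambda_i+\lambda_i')^2}\le4e\,\mathbb ED^2 .
$$

*Proof.* Under the law tilted by $e^{-u\Lambda}$, the second moment of $\sum Z_i$ is at least the sum of the variances. For $0\le u\le1/s$, this gives

$$
\mathbb E\Big[\big|\sum_iZ_i\big|^2e^{-u\Lambda}\Big]\ge\tfrac12\,\mathbb Ee^{-\Lambda/s}\sum_i\mathbb E\big[|Z_i-Z_i'|^2e^{-u(\lambda_i+\lambda_i')}\big].
$$

Multiply by $u$ and integrate over $[0,1/s]$. The left side becomes at most $\mathbb ED^2$. On the right, use $\int_0^{1/s}ue^{-uz}du\ge1/(2e(s+z)^2)$. ∎

Now consider a bounded family, so that $g_\theta=t-\mu_\theta$ with $\mu_\theta=\nabla K(\theta)$. On $\Theta$ we have $p_\theta\asymp p_0$, $a_\theta\asymp a$ and $b_\theta\asymp b$, because $\nabla a_\theta=-a_\theta b_\theta g_\theta$. Put

$$
S(\theta)=\sum_ia_\theta g_\theta(x_i)-\sum_jb_\theta g_\theta(y_j)=-\nabla L(\theta),\qquad W=\sum_ia(x_i)+\sum_jb(y_j).
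$$

Both $S$ and its derivative are $O(W)$. Either $S(\hat\theta)=0$ or $|\hat\theta|=2$, and in both cases

$$
|S(\theta)|\lesssim W|\hat\theta-\theta|\qquad\text{for }|\theta|\le1.\tag{9}
$$

Since $b>0$, there is a scale $s>0$ with

$$
N\,\mathbb E_0(1-e^{-a/s})+k\,\mathbb E_q(1-e^{-b/s})=\tfrac12 .\tag{10}
$$

By (7), $s\le4k$. Define

$$
r=\frac Ns\,ae^{-a/s},\qquad\tau=\mathbb E_0r,\qquad v=\mathbb E_0[rt],\qquad\beta_\theta=\frac ks\,b_\theta .
$$

A tilde denotes the law tilted by $e^{-W/s}$, under which the noise has density $\tilde q\propto qe^{-b/s}$. By (10), $\tau\le\frac12$ and $\tilde{\mathbb E}\beta_0\le1$.

**Lemma 2.** *Fix a finite subset $F$ of the unit ball such that $\max_{\theta\in F}|g_\theta|\gtrsim1$ almost everywhere. Suppose that $\mathrm{MSE}_\theta\le M$ on $F$, where $M\ge1/N$ and $kM$ is below a small constant. Then:*

*(a) $\tau+\tilde{\mathbb E}\beta_0\gtrsim1$ and $\mathbb E_0r^2\lesssim NM$.*

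*(b) For each $|\theta|\le1$ with $\mathrm{MSE}_\theta\le M$, the residual $\rho_\theta(y)=\beta_\theta g_\theta(y)-(v-\tau\mu_\theta)$ satisfies*

$$
|\tilde{\mathbb E}\rho_\theta|\lesssim\sqrt M+kM|\theta|,\qquad\tilde{\mathbb E}|\rho_\theta|^2\lesssim kM .
$$

*Proof.* The hypotheses force $N$ to be large. So (10) gives $\mathbb E_\theta e^{-a/s}=1-O(1/N)$ and $\mathbb E_\theta e^{-W/s}\gtrsim1$.

- *Large weights are rare.* Apply Lemma 1 to (9), with $Z_i$ the terms of $S(\theta)$ and $\lambda_i$ the terms of $W$. Always $|Z_i|\lesssim\lambda_i$, and at each sample point $|Z_i|\gtrsim\lambda_i$ for some $\theta\in F$. By (10), $P(\lambda_i'\le2s)\gtrsim1$. If $\lambda_i>Bs$ for a large constant $B$ and $\lambda_i'\le2s$, the ratio in Lemma 1 is thus $\gtrsim1$ for some $\theta\in F$. Summing over $F$ yields
$$NP_0(a>Bs)+kP_q(b>Bs)\lesssim M.$$
For $z\le B$ we have $1-e^{-z}\le e^Bze^{-z}$. Hence (10) gives $\frac12\le O(M)+e^B(\tau+\tilde{\mathbb E}\beta_0)$, which is the first claim of (a).

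- *Tilted moments.* Let $\mathrm{MSE}_\theta\le M$. By (9) and $W^2e^{-W/s}\le s^2$,
$$
|\tilde{\mathbb E}S(\theta)|^2+N\,\widetilde{\mathrm{Var}}(a_\theta g_\theta(x))+k\,\widetilde{\mathrm{Var}}(b_\theta g_\theta(y))=\tilde{\mathbb E}|S(\theta)|^2\lesssim s^2M.\tag{11}
$$
The tilted mean of $a_\theta g_\theta(x)$ is $O(s/N)$. Summing over $F$ therefore gives $N\mathbb E_0[a^2e^{-a/s}]\lesssim s^2M$. This implies $\mathbb E_0r^2\lesssim NM$ and $\mathbb E_0[ra]\lesssim sM\lesssim kM$.

- *The mean equation.* By (7),
$$
\frac{\tilde{\mathbb E}S(\theta)}s=\frac{\mathbb E_0[r\,(b_\theta/b)\,g_\theta]}{\mathbb E_\theta e^{-a/s}}-\tilde{\mathbb E}[\beta_\theta g_\theta],\qquad\frac{b_\theta}b=1+O(a|\theta|).
$$
The first term equals $v-\tau\mu_\theta+O(kM|\theta|+1/N)$. With (11), this bounds $\tilde{\mathbb E}\rho_\theta$. Finally, (11) gives $\widetilde{\mathrm{Var}}\rho_\theta\lesssim kM$. ∎

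## D When the Score Cannot Vanish: Proof of Theorem 2

Theorem 1 and (4) give one direction. For the other, assume $|t|\gtrsim1$ almost everywhere.

**Claim.** No sequence of designs satisfies both $k/N\to0$ and $\sup_{|\theta|\le\delta}\mathrm{MSE}_\theta=O(1/N)$, with radii such that $\delta\sqrt N\to\infty$.

Suppose that one does. We may shrink the radii so that $\delta\to0$. Apply Lemma 2 with $F=\{0\}$ and $M$ a constant multiple of $1/N$, so that $kM\to0$.

- *Differentiating the mean equation.* Taylor expansion gives
$$
\rho_\theta-\rho_0=\big(\beta_0\,a\,tt^\top-(\beta_0-\tau)I_F\big)\theta+O\big((1+\beta_0)|\theta|^2\big).
$$
Take tilted means for $|\theta|=\delta$ and divide by $\delta$. By Lemma 2(b),
$$
\tilde{\mathbb E}[\beta_0\,a\,tt^\top]-(\tilde{\mathbb E}\beta_0-\tau)I_F\to0.\tag{12}
$$

- *Using $d\ge2$.* Choose a unit vector $e\perp v$. Then $\beta_0\,e\cdot t=e\cdot\rho_0\to0$ in $L^2(\tilde q)$. Evaluating (12) in direction $e$ gives $\tilde{\mathbb E}\beta_0-\tau\to0$. By Lemma 2(a), both $\tau$ and $\tilde{\mathbb E}\beta_0$ are $\gtrsim1$. The trace of (12) now gives $\tilde{\mathbb E}[\beta_0a]\to0$.

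- *The noise concentrates.* Since $\beta_0t-v\to0$ in $L^2(\tilde q)$ and $|t|\asymp1$, we have $|v|\asymp1$, and $\beta_0\asymp1$ with $\tilde q$-probability tending to one. Hence $a\to0$ in $\tilde q$-probability. From $\beta_0=(k/s)(1-a)$ we obtain $s\asymp k$, so $q\asymp\tilde q$. We also obtain $t-z\to0$ in $q$-probability, where $z=sv/k$.

- *The data cannot follow.* By (7), $rp_0\lesssim q$. By Lemma 2(a), $\mathbb E_0r^2=O(1)$. For every fixed $h>0$, Cauchy–Schwarz gives
$$
\tau\le O\big(P_q(|t-z|>h)\big)+O\big(P_0(|t-z|\le h)^{1/2}\big).
$$
The first term tends to zero. The second is small for small $h$, uniformly in $z$, because $t$ is bounded and has no atoms. This contradicts $\tau\gtrsim1$ and proves the claim.

If $T_n/T\to0$ and $\mathcal R<\infty$, a diagonal subsequence contradicts the claim.

If the infimum of $\mathcal R$ were $\operatorname{tr}I_F^{-1}$, then for each $j$ some design with $T\ge j^4$ would satisfy $\sup_{|\theta|\le j/\sqrt T}T\,\mathrm{MSE}_\theta\le\operatorname{tr}I_F^{-1}+1/j$. Inequality (4) forces $N/T\to1$ along these designs, again contradicting the claim. ∎

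## E Exact Rates: Proof of Theorem 3

### E.1 Lower bound

Let $M$ be the larger of $1/N$ and $\sup_{|\theta|\le1}\mathrm{MSE}_\theta$. By (4), $M$ has the same order as this supremum. We may assume that $kM$ is below a small constant, since otherwise $M\gtrsim1/k$. The plan is to show that much of the noise lies in a tiny ball, and that enough data must also fall in that ball.

**Choosing test parameters.** The means $\mu_\theta$ with $|\theta|<1$ fill an open set, and $\theta\cdot y-K(\theta)$ is strictly concave in $\theta$. As $d\ge2$, each $y\in\bar{\mathcal X}$ therefore has a pair $\theta,\theta'$ in the unit ball for which the two quantities below are nonzero. This is an open condition on $y$. By compactness, some finite set $F$ contains for every $y$ a pair with

$$
|(y-\mu_\theta)\wedge(y-\mu_{\theta'})|\gtrsim1,\qquad\Big|\log\frac{p_\theta}{p_{\theta'}}(y)\Big|\gtrsim1.\tag{13}
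$$

Lemma 2 applies to this $F$.

**Many noise samples have weight at least one half.** Put $\rho(y)=\max_F|\rho_\theta(y)|$, so that $\tilde{\mathbb E}\rho^2\lesssim kM$. For the pair attached to $y$,

$$
(\beta_\theta-\tau)(y-\mu_\theta)-(\beta_{\theta'}-\tau)(y-\mu_{\theta'})=\rho_\theta-\rho_{\theta'} .
$$

By (13), $|\beta_\theta-\tau|+|\beta_{\theta'}-\tau|\lesssim\rho(y)$. Thus $\tilde{\mathbb E}\beta_0\lesssim\tau+\sqrt{kM}$, and Lemma 2(a) gives $\tau\gtrsim1$.

With $\tilde q$-probability at least $\frac12$, we have $\rho\lesssim\sqrt{kM}$, and so $b_\theta/b_{\theta'}=1+O(\sqrt{kM})$. At such points (7) and (13) give $a\lesssim\sqrt{kM}$, hence $b\ge\frac12$ and $k/s=\beta_\theta/b_\theta\lesssim1$. It follows that $q\asymp\tilde q$ and

$$
s\asymp k,\qquad P_q(b\ge\tfrac12)\gtrsim1.\tag{14}
$$

**Those samples lie in a tiny ball.** By the centerpoint theorem (Rado, 1946), there is $\xi\in\bar{\mathcal X}$ such that every closed half-space containing $\xi$ has $q$-mass at least $1/(d+1)$. Define

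$$
U(\theta)=\sum_ia_\theta(x_i)(x_i-\xi)-\sum_jb_\theta(y_j)(y_j-\xi),\qquad\Lambda=\sum_ia(x_i)|x_i-\xi|+\sum_j\lambda(y_j),
$$

where $\lambda(y)=b(y)|y-\xi|$. Put $\sigma=k\,\mathbb E_q\lambda>0$. By (7), $\mathbb E_\theta\Lambda\lesssim\sigma$, so $\mathbb E_\theta e^{-\Lambda/\sigma}\gtrsim1$ by Jensen's inequality.

The vectors $S(\theta)$ and $U(\theta)$ differ by a multiple of $\xi-\mu_\theta$. So $U(\theta)\wedge(\xi-\mu_\theta)$ vanishes wherever $S$ does. This function and its derivative are $O(\Lambda)$.

Let $\theta$ be either member of the pair attached to $\xi$, and let $e\perp\xi-\mu_\theta$ be a unit vector. Arguing as for (9), $|e\cdot U(\theta)|\lesssim\Lambda|\hat\theta-\theta|$. The noise terms in Lemma 1 then give

$$
k\,\mathbb E\frac{(Z-Z')^2}{(\sigma+\lambda+\lambda')^2}\lesssim M,\qquad Z=b_\theta(y)\,e\cdot(y-\xi).
$$

Given $y$, the event that $ZZ'\le0$ and $\lambda'\le2(d+1)\sigma$ has probability at least $1/(2d+2)$, by the centerpoint property and Markov's inequality. Hence $k\,\mathbb E[Z^2/(\sigma+\lambda)^2]\lesssim M$. Sum over orthonormal bases of the two hyperplanes, whose angle is bounded below by (13). We obtain

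$$
k\,\mathbb E_q\min(1,\lambda^2/\sigma^2)\lesssim M.\tag{15}
$$

Now split $\mathbb E_q\lambda$ at $\lambda=\sigma$. Use Cauchy–Schwarz below that level and the boundedness of $\lambda$ above it. By (15),

$$\sigma\lesssim\sigma\sqrt{kM}+M,\qquad\text{so}\qquad\sigma\lesssim M.$$

By (15) again, $P_q(\lambda>B\sigma\sqrt{M/k})\lesssim B^{-2}$ for a constant $B$, provided $M$ is small. Taking $B$ large and using (14), we find a radius $h\lesssim M^{3/2}/\sqrt k$ with

$$P_q\big(b\ge\tfrac12,\ |y-\xi|\le h\big)\gtrsim1.$$

**The ball must contain enough data.** Since $s\asymp k$, (7) gives $rp_0\asymp bq$. By Cauchy–Schwarz and Lemma 2(a),

$$
1\lesssim\big(\mathbb E_0[r\,1_{|x-\xi|\le h}]\big)^2\lesssim NMh^d\lesssim NM^{1+3d/2}k^{-d/2}.
$$

Thus $M\gtrsim(k^d/N^2)^{1/(3d+2)}$. ∎

### E.2 Upper bound

Choose $\xi\in\mathcal X$ outside the compact set $\{\mu_\theta:\theta\in\Theta\}$, and put $\phi(x)=(1,x-\xi)$. Let $\theta$ be the true parameter. For $\theta'\in\Theta$,

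$$
p_{\theta'}(x)=p_\theta(x)e^{u+\Delta\cdot(x-\xi)},\qquad\Delta=\theta'-\theta,\quad u=u(\theta')=\log\frac{p_{\theta'}}{p_\theta}(\xi).
$$

Let $\mathcal L(u,\Delta)$ be $L/k$ with $u$ and $\Delta$ treated as free variables. It is convex, and its gradient at the origin is

$$
(G_u,G_\Delta)=\frac1k\Big(\sum_jb_\theta\phi(y_j)-\sum_ia_\theta\phi(x_i)\Big).
$$

If $\nu q\lesssim1$, then on any fixed bounded set the data terms give

$$
\nabla^2\mathcal L\ \gtrsim\ \frac1N\sum_iq(x_i)\,\phi\phi^\top(x_i).\tag{16}
$$

**The rate $1/k$.** Take $q=p_0$. The gradient has mean zero and second moment $O(1/k)$. The right side of (16) is $\gtrsim\mathrm{Id}$, except with probability $O(1/N)$. Comparing the loss at $\hat\theta$ and at $\theta$ gives $\mathrm{MSE}_\theta\lesssim1/k$.

**The second rate.** Put $M=(k^d/N^2)^{1/(3d+2)}$. We may assume that $kM$ is small, since otherwise the previous bound suffices. Set

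$$
\varepsilon=M/k,\qquad h=\varepsilon\sqrt{kM},\qquad q=(1-\varepsilon)\,\mathcal U_h+\varepsilon\,\mathcal U_{h_0}.
$$

Here $\mathcal U_h$ is uniform on the ball of radius $h$ around $\xi$, and $h_0$ is a fixed radius whose ball lies in $\mathcal X$. Then $h\le\varepsilon$, $Nh^d=1/M$, $1/N\le M$ and $\nu q\lesssim kM$.

- *A good event.* By a union bound and Chebyshev's inequality, the following three statements hold except with probability $O(M)$. All noise samples come from $\mathcal U_h$. The small ball contains $\asymp Nh^d$ data samples. The data average of $\phi\phi^\top1_{|x-\xi|\le h_0}$ is $\gtrsim\mathrm{Id}$.

- *Curvature.* On this event, the quadratic form in (16) is at least a constant times
$$\varepsilon(u^2+|\Delta|^2)+(u^2/2-h^2|\Delta|^2)_+\ \gtrsim\ u^2+\varepsilon|\Delta|^2.$$
Moreover, all derivatives of $\partial_\Delta\mathcal L$ with respect to $u$ or $\Delta$ are bounded by a constant times
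$$\frac1N\sum_iq(x_i)|x_i-\xi|+\frac1k\sum_j|y_j-\xi|\lesssim\varepsilon.$$

- *Gradient.* Condition on all noise samples coming from $\mathcal U_h$. By (7), the gradient has mean $\varepsilon(\mathbb E_{\mathcal U_h}-\mathbb E_{\mathcal U_{h_0}})[b_\theta\phi]$, so $\mathbb EG_u=O(\varepsilon)$. Both uniform laws have mean $\xi$, and $a_\theta|x-\xi|\lesssim\varepsilon$, so $\mathbb EG_\Delta=O(\varepsilon^2)$. Since $a_\theta\lesssim\nu q$,
$$
\mathrm{Var}\,G_u\lesssim\frac{(kM)^2}k+\frac1N\int q^2\lesssim M,\qquad
\mathrm{Var}\,G_\Delta\lesssim\frac{h^2}k+\frac1N\int q^2|x-\xi|^2\lesssim\varepsilon^2M.
$$
Hence $\Gamma=|G_u|+|G_\Delta|/\varepsilon$ satisfies $\mathbb E\Gamma^2\lesssim M$.

- *Error.* Let $(\hat u,\hat\Delta)$ correspond to $\hat\theta$. On the good event, $\mathcal L(\hat u,\hat\Delta)\le\mathcal L(0,0)$ and the curvature bound give $|\hat u|\lesssim\Gamma$. If $\Gamma$ exceeds a small constant, then $|\hat\Delta|\le3\lesssim\Gamma$.

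  Otherwise, note that $\nabla u(\theta)=\xi-\mu_\theta$ is bounded away from zero. Moving along this direction, we find $\theta+\Delta'\in\Theta$ with $u(\theta+\Delta')=\hat u$ and $|\Delta'|\lesssim|\hat u|$. Then $\mathcal L(\hat u,\hat\Delta)\le\mathcal L(\hat u,\Delta')$, so
$$
\varepsilon|\hat\Delta-\Delta'|\lesssim|\partial_\Delta\mathcal L(\hat u,\Delta')|\lesssim|G_\Delta|+\varepsilon(|\hat u|+|\Delta'|)\lesssim\varepsilon\Gamma .
$$

In both cases $|\hat\theta-\theta|\lesssim\Gamma$. Adding the exceptional event gives $\mathrm{MSE}_\theta\lesssim M$. ∎

### E.3 Unnormalized NCE

The mean $0$ of $p_0$ lies in $\mathcal X$, so design (5) is available. In a bounded family, the derivation of (8) holds uniformly over $|\theta|\le1$. Except with probability $O(1/N)$, the function $Q$ is strongly convex on $\Theta$ with a constant modulus. On that event,

$$|\hat\theta-\theta|^2\lesssim|\nabla Q(\theta)|^2+N^{-2}.$$

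Under $p_\theta$, the gradient $\nabla Q(\theta)$ is an average of $N$ bounded independent vectors with mean $-e^{-K(\theta)}\mathbb E_0t=0$. Hence $\mathrm{MSE}_\theta\lesssim1/N$. ∎
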